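# Global convergence and cycling of pointwise damped Newton methods for state constrained barrier problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Schiela's function space interior point method for linear-quadratic state constrained control damps each Newton step pointwise. We ask whether pointwise damping alone, without homotopy or line search, can make Newton's method globally convergent for a fixed barrier parameter. It can. We give an explicit rule, depending only on the barrier function and the iteration counter, that converges from every strictly feasible initial guess, and finally quadratically, whenever the barrier minimizer is strictly feasible. An upper bound on the state can replace the counter. The controls then converge in quadratic mean even if the minimizer touches the bound. Schiela's own rule is not globally convergent. More generally, consider a continuous stationary rule that answers large Newton steps near the bound by steps at least proportional to the distance, and does not overshoot Schiela's rule by more than a fixed factor. Every such rule cycles on some elliptic problem with finitely many controls and constraints on a union of balls.

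**Keywords** Interior point methods in function space · State constraints · Pointwise damping · Global convergence

**Mathematics Subject Classification** 90C51 · 49M15

## 1 Introduction

Newton's method for a barrier problem is usually globalized by a homotopy in the barrier parameter or by a scalar step length. For state constrained optimal control, Schiela [9] proved convergence of a homotopy method in function space, for a start close to the central path and suitably chosen parameters. Kruse and Ulbrich [5] obtained complexity estimates after replacing the pointwise constraints by a single smoothed one. Azmi and De Marchi [1] solve the barrier problems by a proximal gradient method with backtracking. For finite dimensional quadratic programs and the logarithmic barrier, Permenter [7] proved global convergence of a Newton method in logarithmic variables, with a step length computed from the maximum norm of the step.

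The method of [9] has a further ingredient. At each point of the domain it takes the shorter of a primal and a dual Newton correction. This *pointwise damping* is very effective in computations, but it is analyzed in [9] only as a small perturbation of the full step. Yet it makes the iteration well defined for every strictly feasible initial guess. It is therefore natural to ask whether the homotopy is needed at all. *Can Newton's method be globalized by a rule that acts at each point separately and never evaluates a norm or a merit function?* Devices of this kind have long been used as heuristics in circuit simulation [6]. We have not found the question treated for barrier problems, even in finite dimensions.

We show that the answer is yes, and that there is a price. In Sect. 3 we add an explicit pointwise cap to Schiela's rule. If the barrier minimizer is strictly feasible, as it is in [9], the capped iteration converges from every strictly feasible start, and the cap becomes inactive after finitely many steps. Given an upper bound on the state, a weaker form of convergence holds without strict feasibility, and hence without any condition on the order of the barrier.

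In Sect. 4 we show that the uncapped rule can fail robustly. For one fixed problem with three controls, it fails from any given strictly feasible state, for whole intervals of arbitrarily small barrier parameters. Section 5 shows that this is not a defect of one formula. Our cap forces very short steps near the bound, and within a large class of stationary rules, steps proportional to the distance to the bound always produce periodic orbits. The class contains Schiela's rule for every barrier order, and the componentwise fraction-to-the-boundary rule.

Several ideas are borrowed. Our Lyapunov function is a weighted and flattened version of the divergence in [7], and inequality (5) below corresponds to the computation in [7, Lemma 2.2]. What is new is a step for which the decrease can be verified point by point, as a dissipation inequality in the sense of Willems [10]. Cycles are known for Newton-type active set methods [2,3]. Cyclically symmetric counterexamples built from Gram matrices are used for the heavy-ball method in [4]. The separating functional in Sect. 5 plays the role of a stability multiplier, as in [11].

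## 2 Barrier problems and pointwise damping

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $U$ a Hilbert space, $\alpha>0$, $y_d\in L_2(\Omega)$ and $\underline y\in C(\overline\Omega)$. We consider

$$
\min\ J(y,u):=\tfrac12\|y-y_d\|_{L_2}^2+\tfrac\alpha2\|u\|^2\quad\text{s.t.}\quad Ay=Bu,\quad y\ge\underline y\ \text{ on }K. \tag{1}
$$

Here $K$ is either $\overline\Omega$ or a finite union of disjoint closed balls in $\Omega$ (cf. [9, Remark 4]). The following consequence of [9, Assumptions 1 and 2] is assumed throughout.

**Assumption 1** The linear operator $S:=A^{-1}B:U\to C(\overline\Omega)$ is continuous, and there is $\breve u$ with $S\breve u>\underline y$ on $K$.

In our counterexamples $\Omega$ is any smooth bounded domain and $A=-\Delta+I$ with Neumann conditions, as in [9, Sect. 2.3]. Its domain $W^{1,p}(\Omega)$ contains the Lipschitz functions. Thus any linear map $S$ from $U=\mathbb R^N$ to the Lipschitz functions is admissible, with $B:=AS$.

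### 2.1 The barrier problem

Fix $\mu>0$. As in [9], a barrier function $l$ of order $q$ satisfies $l'(z)=-\sum_i(\mu/z)^{q_i}$, with finitely many $q_i\ge1$ and $q=\max q_i$. The barrier problem is to minimize $J(Su,u)+\int_K l(Su-\underline y)\,dt$. Put

$$
f(z):=z+l'(z),\qquad\text{so that}\qquad f'\ge1,\quad f''<0,\quad z|f''(z)|\le(q+1)f'(z). \tag{2}
$$

At points outside $K$ there is no barrier, and we read $f(z)=z$.

**Proposition 1** (cf. [8, Sect. 5]) *The barrier problem has a unique minimizer $u_*$. With $z_*:=Su_*-\underline y$ we have $l'(z_*)\in L_1(K)$, and there is a measure $\nu\ge0$ on $K$ with*

$$
\alpha u_*+S^*\big(f(z_*)-\nu+\underline y-y_d\big)=0,\qquad \int_K z_*\,d\nu=0. \tag{3}
$$

*Proof* Existence and uniqueness follow by the direct method. By monotone convergence we may differentiate the functional at $u_*$ towards any strictly feasible control. The direction $\breve u-u_*$ shows that $l'(z_*)\in L_1(K)$. Hence $u_*$ minimizes the linearized functional over the feasible set, and the multiplier rule under Slater's condition gives (3). □

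We call the minimizer *strictly feasible* if $z_*>0$ on $K$, in which case $\nu=0$. For $K=\overline\Omega$ this holds if $z_*\in C^\beta(\overline\Omega)$, $0<\beta\le1$, and $q\ge d/\beta$ [9, Proposition 2]. Note that $u_*$ always denotes the barrier minimizer. Its distance to the solution of (1) is $O(\sqrt\mu)$ [9, Theorem 1].

### 2.2 Damping rules

The Newton step of [9] depends on the current iterate only through the slack $z=y-\underline y>0$ on $K$. It yields the unique solution of

$$
w=Su-\underline y,\qquad v=f(z)+f'(z)(w-z),\qquad \alpha u+S^*(v+\underline y-y_d)=0. \tag{4}
$$

Thus $w$ is the undamped new slack, which may be negative, and $v=w$ outside $K$. If the minimizer is strictly feasible, we subtract (3) and test with $u-u_*$ to obtain

$$
\int_K(w-z_*)\big(v-f(z_*)\big)\,dt\le-\alpha\|u-u_*\|^2. \tag{5}
$$

**Definition 1** A *damping rule* is a continuous function $T:\,]0,\infty[\,\times\mathbb R\to\,]0,\infty[$ such that $T(z,w)$ lies between $z$ and $w$.

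Schiela's rule $T_D$ [9, Sect. 5] is given by

$$
T_D(z,w):=w\ \text{ if } w\ge z,\qquad T_D(z,w):=f^{-1}\big(f(z)+f'(z)(w-z)\big)\ \text{ if } w<z .
$$

**Algorithm 1**

> select $z_0\in C(K)$ with $z_0>0$
> for $k=0,1,\dots$
> $\quad(u_k,w_k,v_k):=$ solution of (4) at $z=z_k$
> $\quad z_{k+1}(t):=T_k(z_k(t),w_k(t))$ for all $t\in K$

The damping is *stationary* if the rule $T_k$ does not depend on $k$.

## 3 A globally convergent damping rule

We fix constants that depend only on $q$:

$$
\delta:=\frac1{8(q+1)},\qquad \tau:=\frac{\delta^2}{50},\qquad \Lambda:=16(q+6).
$$

For $Z>0$ we measure steps in the coordinate

$$
g_Z:=\Lambda(f-Zf'),\qquad g_Z'=\Lambda\big(f'+Z|f''|\big).
$$

**Definition 2** The *capped rule* $T^Z(z,w)$ is the point $z'$ between $z$ and $T_D(z,w)$ that is closest to $T_D(z,w)$, subject to

$$
|g_Z(z')-g_Z(z)|\le|w-z|+\tau z .
$$

Like $T_D$, it is evaluated by solving monotone scalar equations. Since $g_Z'\ge f'\ge1$, we have $|g_Z(T_D)-g_Z(z)|\ge|w-z|$. Hence $z'=T^Z(z,w)$ satisfies

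$$
|w-z|\le|g_Z(z')-g_Z(z)|\le|w-z|+\tau z. \tag{6}
$$

### 3.1 A pointwise inequality

In this subsection $z_*$ is a positive number. Define

$$
\begin{aligned}
G_0(\zeta)&:=f(\zeta)-f(z_*)+f'(\zeta)(\zeta-z_*), &\chi(\zeta)&:=\min\Big\{1,\frac{|\zeta-z_*|}{\delta z_*}\Big\},\\
G&:=\chi G_0, &\Psi_Z(z;z_*)&:=\int_{z_*}^zG(\zeta)\,g_Z'(\zeta)\,d\zeta .
\end{aligned}
$$

Since $G(\zeta)$ has the sign of $\zeta-z_*$, we have $\Psi_Z\ge0$. The next lemma bounds the change of $\Psi_Z$ by the integrand of (5), whatever the Newton step may be.

**Lemma 1** *Let $0<z_*\le Z$, $z>0$, $w\in\mathbb R$, $v=f(z)+f'(z)(w-z)$ and $z'=T^Z(z,w)$. Then*

$$
\Psi_Z(z';z_*)-\Psi_Z(z;z_*)\le(w-z_*)\big(v-f(z_*)\big). \tag{7}
$$

*Proof* Write $g=g_Z$ and

$$
D=f'(z),\quad h=w-z,\quad a=z-z_*,\quad b=\frac{f(z)-f(z_*)}D,\quad e=h+a=w-z_* .
$$

Then $ab\ge0$, and the right hand side of (7) is $D(h+a)(h+b)=G(z)h+E$, where

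$$
E:=D\big(h^2+(1-\chi(z))(a+b)h+ab\big).
$$

*Variation of $G$.* Let $I:=\{\zeta:|\zeta-z_*|\le\delta z_*\}$. By (2) and $\delta\le1/16$,

$$
\Big|\ln\frac{f'(\zeta_1)}{f'(\zeta_2)}\Big|\le\frac2{15}\,\frac{|\zeta_1-\zeta_2|}{\delta z_*}\qquad(\zeta_1,\zeta_2\in I). \tag{8}
$$

So $f'$ varies on $I$ by a factor of at most $4/3$, and $|G_0(\zeta)|\le3f'(\zeta)|\zeta-z_*|$ there. Moreover, $|G_0'|\le(q+3)f'+Z|f''|$ everywhere. Consequently

$$
|G_0'|\le g'/16,\qquad |G'|\le\chi g'/16\quad\text{a.e.} \tag{9}
$$

With (6) and $D\ge1$ this gives, for all $\zeta$ between $z$ and $z'$,

$$
|G(\zeta)|\le D\big(|a|+|b|+|h|+z\big). \tag{10}
$$

*Two lower bounds for $E$.* We claim that for all $\zeta$ between $z$ and $z'$,

$$
\chi(\zeta)h^2\le16E, \tag{11}
$$

$$
z|G(\zeta)|\le25\delta^{-2}E\qquad\text{if }(\zeta-z_*)h>0. \tag{12}
$$

Suppose first that $|a|\ge\delta z_*$. Then $E=D(h^2+ab)$, which gives (11). We have $|a|\ge\delta z/2$. Since $f'\ge D/2$ within distance $\delta z/2$ of $z$, also $|b|\ge\delta z/4$. Therefore

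$$
z(|a|+|b|)\le 8\delta^{-1}ab,\qquad z|h|+z^2\le h^2+24\delta^{-2}ab,
$$

and (12) follows from (10).

Now let $|a|<\delta z_*$, and write $\chi=\chi(z)$. By (8), $b=(1+\beta)a$ with $|\beta|\le\chi/3$. Hence

$$
\begin{aligned}
E/D&=(1-\chi)e^2+\chi(h^2+a^2)+\beta a\big((1-\chi)h+a\big)\\
&\ge(1-\chi)e^2+\tfrac\chi2(h^2+a^2)\ \ge\ e^2/4 .
\end{aligned}
$$

If $|e|\le|a|$, then $\chi(\zeta)\le\chi$. Otherwise $h^2\le4e^2$. In both cases (11) follows.

In (12) the point $\zeta$ lies between $z_*$ and $w$. If $|e|\le\delta z_*$, then $|G(\zeta)|\le4De^2/(\delta z_*)$, and so $z|G(\zeta)|\le32E/\delta$. If $|e|>\delta z_*$, then $|a|+|b|+|h|\le5|e|$ and $z\le2|e|/\delta$, and (10) gives $z|G(\zeta)|\le5De^2/\delta^2\le20E/\delta^2$. This proves (12).

*Splitting the step.* By (6) there is $\hat z$ between $z$ and $z'$ with $g(\hat z)-g(z)=h$ and $|g(z')-g(\hat z)|\le\tau z$. By (9) and (11),

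$$
\int_z^{\hat z}G\,dg\le G(z)h+\frac{h^2}{32}\max_{\zeta\text{ between }z,\,z'}\chi(\zeta)\le G(z)h+\frac E2 .
$$

Only points with $(\zeta-z_*)h>0$ contribute positively to $\int_{\hat z}^{z'}G\,dg$. By (12) this integral is at most $25\tau\delta^{-2}E=E/2$. Adding the two estimates gives (7). □

### 3.2 Global convergence

**Theorem 1** *Let the barrier minimizer be strictly feasible. Run Algorithm 1 with $T_k=T^{Z_k}$, where either*

$$
Z_k=k+1\qquad\text{or}\qquad Z_k\equiv Z\ge\max_Kz_* .
$$

*Then, for every positive $z_0\in C(K)$, we have $u_k\to u_*$ in $U$ and $z_k\to z_*$ uniformly on $K$. For all large $k$ the cap is inactive at every point, and*

$$
\|u_k-u_*\|+\|z_{k+1}-z_*\|_\infty\le C\|z_k-z_*\|_\infty^2 .
$$

*Proof* After discarding finitely many steps, $Z_k\ge\max z_*$ in both cases. Moreover, $Z_k\le Z_{k+1}\le2Z_k$ and $\sum1/Z_k=\infty$. The densities

$$
g_{Z_k}'/Z_k=\Lambda\big(f'/Z_k+|f''|\big) \tag{13}
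$$

do not increase with $k$. By Lemma 1 and (5), the numbers $V_k:=Z_k^{-1}\int_K\Psi_{Z_k}(z_k;z_*)\,dt\ge0$ therefore satisfy

$$
V_{k+1}\le V_k-\alpha\|u_k-u_*\|^2/Z_k .
$$

With $\varepsilon_k:=\|w_k-z_*\|_\infty\le\|S\|\,\|u_k-u_*\|$ we conclude that $\sum\varepsilon_k^2/Z_k<\infty$.

*Uniform convergence.* Fix $0<\eta<\min z_*/2$. Let $X_k(t)$ be the distance from $z_k(t)$ to $[z_*(t)-2\eta,z_*(t)+2\eta]$ in the metric with density (13).

If $\varepsilon_k\le\eta$, an iterate in this interval stays there. An iterate outside has $|w_k-z_k|\ge\eta$ and moves towards $w_k$ without passing it. By (6), $X_{k+1}\le(X_k-\eta/Z_k)_+$.

If $\varepsilon_k>\eta$, we bound the possible increase. An upward step has $g$-length at most $w_k$. A downward step has $g$-length at most $2z_k+|w_k|$, and at least $2(z_k-z_*)_+$ of it is used before it can pass $z_*$. Hence $X_{k+1}\le X_k+(3z_*+\varepsilon_k)/Z_k$.

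In both cases,

$$
\|X_{k+1}\|_\infty\le\big(\|X_k\|_\infty-\eta/Z_k\big)_++C_\eta\,\varepsilon_k^2/Z_k .
$$

The first term on the right vanishes infinitely often, because $\sum 1/Z_k=\infty$ and the second term is summable. After each such index, $\|X_k\|_\infty$ is bounded by a tail of a convergent series. Thus $\|X_k\|_\infty\to0$. Since (13) is bounded below by $\Lambda|f''|>0$ and $\eta$ is arbitrary, $a_k:=\|z_k-z_*\|_\infty\to0$.

*The final phase.* For large $k$ we have $v_k-f(z_*)=f'(z_k)(w_k-z_*)+O(a_k^2)$. Inserting this into (5) gives $\|u_k-u_*\|=O(a_k^2)$. So $w_k-z_*$ and $v_k-f(z_*)$ are $O(a_k^2)$, and

$$
\|T_D(z_k,w_k)-z_*\|_\infty\le Ca_k^2 .
$$

Wherever the cap is active, $|z_{k+1}-z_k|\ge\kappa/Z_k$ with a fixed $\kappa>0$. Therefore

$$
a_{k+1}\le\max\{a_k-\kappa/Z_k,\ Ca_k^2\}.
$$

As $\sum1/Z_k=\infty$, the second entry is the larger one infinitely often. Take such an index $k$, so large that $Ca_j\le1/8$ for all $j\ge k$. Then $\frac78a_k\le\kappa/Z_k$, and hence $a_{k+1}\le a_k/8\le\kappa/(3Z_{k+1})$.

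If $j>k$ and $a_j\le\kappa/(3Z_j)$, then $|T_D(z_j,w_j)-z_j|\le2a_j<\kappa/Z_j$. So the cap is inactive, and $a_{j+1}\le a_j/8\le\kappa/(3Z_{j+1})$. Induction completes the proof. □

**Remark 1** For $Z_k=k+1$ the rule uses no information on $A$, $B$, $\alpha$, $y_d$ or $\min z_*$. Since $z_0$ is arbitrary, it may be switched on after any number of uncapped steps.

### 3.3 Minimizers that touch the bound

If $\nu\ne0$ in (3), the equation to which Newton's method is applied has no strictly feasible solution. The capped iteration nevertheless identifies the minimizer.

**Proposition 2** *Run Algorithm 1 with $T_k\equiv T^Z$ and $Z>\max_Kz_*$. Then, under Assumption 1 alone and for every positive $z_0\in C(K)$,*

$$
\lim_{n\to\infty}\frac1n\sum_{k<n}\|u_k-u_*\|^2=0 .
$$

*Proof* Let $\tilde u=(1-s)u_*+s\breve u$ and $\tilde z=S\tilde u-\underline y$. For small $s>0$ we have $0<\tilde z\le Z$ on $K$. As $s\to0$, we have $\int\tilde z\,d\nu\to0$, and $f(\tilde z)\to f(z_*)$ in $L_1$ by dominated convergence.

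The measure $\nu$ is a weak-$*$ limit of continuous densities $\tilde\nu\ge0$ on $K$. Given $\eta>0$, (3) and Mazur's lemma thus provide $s$ and $\tilde\nu$ with

$$
\|\tilde u-u_*\|\le\eta,\qquad \int_K\tilde\nu\tilde z\,dt\le\eta,\qquad\big\|\alpha\tilde u+S^*(f(\tilde z)-\tilde\nu+\underline y-y_d)\big\|\le\eta .
$$

Put $V_k:=\int_K\big(\Psi_Z(z_k;\tilde z)+\tilde\nu\,g_Z(z_k)\big)dt$. These numbers are bounded below, because $G(\zeta)+\tilde\nu<0$ for small $\zeta$, uniformly on $K$. By (6), $g_Z(z_{k+1})-g_Z(z_k)\le w_k$. Together with Lemma 1 and (4), this yields

$$
\begin{aligned}
V_{k+1}-V_k&\le\int_K(w_k-\tilde z)\big(v_k-f(\tilde z)+\tilde\nu\big)dt+\eta\\
&\le-\alpha\|u_k-\tilde u\|^2+\eta\|u_k-\tilde u\|+\eta
\ \le\ -\frac\alpha2\|u_k-\tilde u\|^2+\frac{\eta^2}{2\alpha}+\eta .
\end{aligned}
$$

Average over $k<n$, let $n\to\infty$, and then let $\eta\to0$. □

## 4 Failure of the uncapped rule

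Without the cap, convergence can fail on a large set of initial guesses.

**Theorem 2** *Consider the logarithmic barrier. There is a problem (1) with $A=-\Delta+I$, $U=\mathbb R^3$ and $K$ a union of three balls, whose states are constant on each ball, with the following property. Let $m\in\mathbb N$ be sufficiently large and $2^m\le\ln(1/\mu)\le\frac54\,2^m$. Then Algorithm 1 with $T_k\equiv T_D$ fails to converge for every $z_0\ge\mu^{9/20}$ that is constant on each ball.*

*Proof* Take three balls of small volume $\omega$. Let $0\le\varphi_i\le1$ be Lipschitz functions that equal $1$ on the $i$-th ball and have disjoint supports of volume at most $2\omega$. Put $\underline y=0$ and

$$
n_1=(1,2,-4),\quad n_2=(0,1,-20),\quad n_3=(0,0,1),\quad x_d=(1,1,1).
$$

For $x\in\mathbb R^3$ let $y_x=\sum\langle n_i,x\rangle\varphi_i$. Then $\|y_x\|_{L_2}^2=\langle x,Px\rangle$, with $P<I$ for small $\omega$. Define $S$ by $Su=y_x$ for $u=\alpha^{-1/2}(I-P)^{1/2}x$, and choose $y_d$ with $\int y_dy_x=\langle x_d,x\rangle$. Then $J=\frac12|x-x_d|^2+\mathrm{const}$, and Assumption 1 holds.

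*One step.* With $\lambda_i=\mu/z_i$ and $\kappa_i=\lambda_i^2/\mu$, the Newton step reads

$$
x-x_d=\omega\sum\ell_in_i,\qquad \ell_i=2\lambda_i-\kappa_iw_i,\qquad w_i=\langle n_i,x\rangle. \tag{14}
$$

In each component, $T_D$ gives the new value $\lambda'$ by

$$
\lambda'=\frac{\lambda^2}{2\lambda-\ell}\quad\text{if }\ell\le\lambda,\qquad\qquad \lambda'-\frac\mu{\lambda'}=\ell-w\quad\text{if }\ell>\lambda. \tag{15}
$$

Call an index *soft* if $\kappa_i\le\mu^{1/10}$, that is, if $z_i\ge\mu^{9/20}$. Call it *stiff* if $\kappa_i\ge\mu^{-1/10}$ and $\lambda_i\le 20/\omega$. Below, $o(1)$ and $\approx$ refer to $m\to\infty$, uniformly over all steps.

Suppose that every index is soft or stiff, and divide the stiff equations in (14) by $\kappa_i$. The result is an $o(1)$ perturbation of the nonsingular optimality system for minimizing $J$ subject to $w_i=0$ for the stiff indices. We need four cases, whose limits are as follows.

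| stiff indices | $w$ | $\omega\ell$ |
|---|---|---|
| none | $(-1,-19,1)$ | $(0,0,0)$ |
| $1,2$ | $(0,0,-15)/1697$ | $(-1157,317,0)/1697$ |
| $1,2,3$ | $(0,0,0)$ | $(-1,1,15)$ |
| $2,3$ | $(1,0,0)$ | $(0,-1,-21)$ |

If a stiff index has $\ell\approx L>0$, then (15) gives $\lambda'\ge L-o(1)$ and $|\lambda'-L|\le\frac12|\lambda-L|+o(1)$.

For negative $\ell$, the first formula in (15) is equivalent to $1-\ell/\lambda'=(1-\ell/\lambda)^2$, and it is monotone in $\lambda$ and in $\ell$. Suppose that initially $\lambda\approx\lambda^\circ>0$, and that $\ell\approx-L<0$ during $k$ steps. Comparison with constant values of $\ell$ shows that afterwards

$$
\ln(1/\lambda)=2^k(c+o(1))+O(1),\qquad c=\ln(1+L/\lambda^\circ).
$$

If $c\in[\ln2,\ln2.4]$, the index is therefore stiff for $k\le m-1$ and soft for $k=m$. Here we use $\ln2.4<\frac9{10}$ and $2\ln2>\frac{11}{10}\cdot\frac54$.

*The cycle.* Initially all indices are soft.

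1. The first step gives $\lambda_1\approx1$, $\lambda_2\approx19$ and $z_3\approx1$. The stiff indices are $1,2$.
2. The second step makes all indices stiff, with $\lambda_1\approx\lambda^\circ:=\big(2+1157/(1697\omega)\big)^{-1}$.
3. Now $\ell_1\approx-1/\omega$. By continuity we can fix the small number $\omega$ so that $\ln(1+1/(\omega\lambda^\circ))=2^j\ln2$ for an integer $j\ge0$. Index $1$ then stays stiff until it turns soft after exactly $m-j$ steps. At that time $\lambda_2\approx1/\omega$ and $\lambda_3\approx15/\omega$.
4. The stiff indices are now $2,3$, with $c=\ln2$ and $c=\ln2.4$, respectively. Both turn soft after exactly $m$ steps. Index $1$ stays soft, since $w_1\approx1$.

All indices are soft again, so the pattern repeats forever. In particular, $w_k$ returns infinitely often to small neighborhoods of both $(-1,-19,1)$ and $0$. □

## 5 Periodic orbits for proportional rules

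The capped rule is slow near the bound. For $|w-z|\le z$ and $z\to0$, it moves by only $O(z^{q+3})$. We now show that steps proportional to $z$ are incompatible with global convergence.

**Definition 3** A damping rule $T$ is *proportional* if there are $\bar z>0$ and $0<\epsilon<1$ such that, for $z\le\bar z$,

$$
|T(z,w)-z|\ge\epsilon z\ \text{ if }|w-z|\ge\frac z{2q},\qquad\quad T(z,w)\ge\epsilon\,T_D(z,w)\ \text{ if }w<z .
$$

By (2), $T_D$ is proportional. For $0<\theta<1$, so are the componentwise fraction-to-the-boundary rule $\max\{w,\theta z\}$ and the projection of $w$ onto $[\theta z,z/\theta]$. We fix a proportional rule $T$. The number $\bar z$ may be decreased freely.

### 5.1 Scalar orbits

An *orbit* is an $N$-periodic sequence of numbers $(z_k,w_k)$ with $z_{k+1}=T(z_k,w_k)$ and $z_k,|w_k|\le\bar z$. The $w_k$ are free inputs here. With $v_k=f(z_k)+f'(z_k)(w_k-z_k)$, the *correlation* of the orbit is

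$$
Q(n):=\sum_{j\bmod N}v_jw_{j+n}.
$$

Let $\mathcal C_N\subset\mathbb R^N$ be the convex cone generated by all correlations and all constant sequences. Let $\mathcal T_N$ be the convex set of those $Q$ for which the circulant matrix $(Q(k-j))$ is symmetric, and negative definite on vectors with sum zero.

**Lemma 2** *For some $N\ge2$, the relative interior of $\mathcal C_N$ meets $\mathcal T_N$.*

*Proof* Suppose not. Separation of convex sets gives, for each $N$, an $N$-periodic sequence $M_N$ with $\max|M_N|=1$ such that

$$
\sum_{j,k}M_N(k-j)\,v_jw_k\ge0\quad\text{for every orbit}, \tag{16}
$$

$$
\sum_nM_N(n)=0,\qquad\sum_{j,k}M_N(k-j)\,\xi_j\xi_k\ge0\quad\text{for all }\xi\in\mathbb R^N. \tag{17}
$$

We test (16) with two families of orbits and let $N\to\infty$. Constants $c,C>0$ are independent of $N$, and $\Gamma:=e^{\sqrt N}$.

*Step 1: properties of a single step.* Write $\lambda=-f(z)$, $D=f'(z)$ and $\ell=-v$, so that $\ell-\lambda=-D(w-z)$. Let $z',\lambda',D'$ be the values after a step. As $z\to0$, we have $zD/\lambda\to q$ and $zf''/f'\to-(q+1)$. For small $\bar z$, Definition 3 thus gives $\rho>1$ with the following properties.

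- (a) $\lambda$ and $D$ decrease in $z$, with $\lambda\asymp z^{-q}$ and $D\asymp\lambda/z$.
- (b) $z'\ge z$ if $w\ge z$, and $z'\le z$ if $w\le z$. Moreover, $z'\le C\max\{z,w\}$ and $\lambda'\le C\max\{\lambda,\ell\}$.
- (c) If $\ell\le0$, then $z'\ge\rho z$, $\lambda'\le\lambda/\rho$ and $D'\le D/\rho$. If $w\le0$, then $z'\le z/\rho$, $\lambda'\ge\rho\lambda$ and $D'\ge\rho D$.

These properties are invariant under the exchange

$$
(z,w,D,q)\longleftrightarrow(\lambda,\ell,1/D,1/q),
$$

which replaces $M_N(n)$ by $M_N(-n)$ in (16). We use only (a)–(c), continuity and $q>0$, so each construction has a mirror image. In both versions, all $z_k$ and $|w_k|$ will be at most $\Gamma^Cz_0$. They are therefore at most $\bar z$ if we start close enough to the bound.

To close an orbit, we must return from some $z\in[\hat z,\Gamma^C\hat z]$ to its starting point $\hat z$. Use $w=0$ as long as $T(z,0)\ge\hat z$. Then choose $w\in[0,z]$ with $T(z,w)=\hat z$, and afterwards rest with $w=\hat z$. By (c), the return takes $O(\sqrt N)$ steps. By (a) and (b), $T(z,0)\ge cz$, so the last step starts below $C\hat z$. Hence

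$$
|w|\le C\hat z,\qquad|\ell|\le C\lambda(\hat z)\qquad\text{while returning and resting}. \tag{18}
$$

*Step 2: orbits with two large inputs.* Let $1\le n\le N/2$ and $n'=\min\{n,\lceil\sqrt N\rceil\}$. Choose

$$
\ell_0=-\Gamma\lambda_0,\qquad \ell_k=0\ \ (0<k<n'),\qquad w_k=z_k\ \ (n'\le k<n),\qquad w_n=\Gamma z_n .
$$

By (b), $z_{n+1}\le\Gamma^Cz_0$, so for large $N$ we can close the orbit within the period. Put $x_k=w_k/(\Gamma z_n)$ and $s_k=v_k/(\Gamma\lambda_0)$. Then $s_0=x_n=1$ and

$$
x_0=\frac{\lambda_0}{D_0z_n}+O(\Gamma^{-1}),\qquad s_n=\frac{D_nz_n}{\lambda_0}+O(\Gamma^{-1}).
$$

All other $x_k,s_k$ are $O(\Gamma^{-1})$. By (a) and (c), the two displayed fractions are at most $C\rho^{-n'}$, and their product is $D_n/D_0\le\rho^{-n'}$. So (16) gives

$$
M_N(n)+\beta M_N(0)+\beta'M_N(-n)\ge-CN^2/\Gamma,\qquad 0\le\beta\le C\rho^{-n'},\quad 0\le\beta'\le\rho^{-n'}, \tag{19}
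$$

where $\beta,\beta'$ depend on $n$ and $N$. The mirror image gives the same with $n$ and $-n$ interchanged.

*Step 3: a limit multiplier.* By (19), $M_N(n)\ge-C\rho^{-|n|}-o(1/N)$, uniformly for $|n|\le N/2$. Restrict $M_N$ to $-N/2<n\le N/2$ and pass to a subsequence converging pointwise to some $M:\mathbb Z\to\mathbb R$. The negative parts converge in $\ell_1$.

By (17) and the normalization, the positive and negative parts of $M_N$ have the same mass, which is at least $1$. Hence $M\ne0$, and Fatou's lemma gives $M\in\ell_1$ and $\sum M(n)\le0$. The quadratic inequality in (17) passes to the limit for finitely supported $\xi$, so

$$
\widehat M(\vartheta):=\sum_nM(n)\cos n\vartheta\ge0\qquad\text{for all }\vartheta .
$$

In particular, $\sum M(n)=0$. Taking for $\xi$ the indicator of $r$ consecutive integers now gives $\sum M(n)\min\{|n|,r\}\le0$. Since the negative part of $M$ decays exponentially, it follows that $\sum|n||M(n)|<\infty$.

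*Step 4: orbits generated by a scalar problem.* Put $W=\Gamma z_0$, $x_k=w_k/W$, $s_k=v_k/\lambda_0$ and

$$
d_k=D_kW/\lambda_0\asymp\Gamma(z_0/z_k)^{q+1}.
$$

In each step choose the input with $x_k+s_k=1$, namely

$$
x_k=\frac{1+(\lambda_k+D_kz_k)/\lambda_0}{1+d_k}>0. \tag{20}
$$

We have $\ell_k\le0$ exactly when $z_k+\lambda_k/D_k\le W$. So (c) applies and $z_k$ grows as long as $z_k\le cW$. Once it has passed this level, $z_k\asymp W$ for all later steps. Indeed, $0<w_k\le CW$ implies $cz_k\le z_{k+1}\le\max\{z_k,CW\}$ by (a) and (b).

Let $m$ be the first index with $d_m<1$. Then $z_m/z_0\ge c\Gamma^{1/(q+1)}$. From $\ell_k>-\lambda_0$ and (b) we obtain

$$
z_{k+1}/z_0\le C(z_k/z_0)^{q+1}.
$$

Fix $r\ge1$. Reading this inequality backwards from $m$, we find $c_r>0$ such that, for large $N$, we have $m>r$ and

$$
\lambda_{m+k}/\lambda_0\le\Gamma^{-c_r}\quad(|k|\le r),\qquad z_{m-r}/W\le\Gamma^{-c_r}. \tag{21}
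$$

The last bound follows from $d_{m-r}\ge1$. By (c), we also have $d_{m-k}\ge\rho^{k-1}$ and $d_{m+k}\le\rho^{-k}+o(1)$ for $k\ge1$.

By (20) and (21), along a diagonal subsequence $x_{m+k}\to\bar x_k\in[0,1]$ for every $k\in\mathbb Z$. The profile $\bar x_k$ tends exponentially to $0$ as $k\to-\infty$, and exponentially to $1$ as $k\to\infty$.

Keep only the steps $m-r,\dots,m+r$, and close the orbit at $\hat z=z_{m-r}$. By (18) and (21), the added steps contribute $O(N^2\Gamma^{-c_r})$ to the normalized inequality (16). Letting first $N\to\infty$ and then $r\to\infty$, we obtain

$$
\sum_nM(n)F(n)\ge0,\qquad F(n):=\sum_j(1-\bar x_j)\bar x_{j+n}.
$$

The second limit is justified by $0\le F(n)\le C(1+|n|)$. A direct computation gives

$$
F(n)-F(-n)=n,\qquad F(n)+F(-n)-2F(0)=\gamma(n):=\sum_j(\bar x_{j+n}-\bar x_j)^2 .
$$

Thus $\sum M(n)(\gamma(n)+n)\ge0$. The mirror image gives $\sum M(n)(\tilde\gamma(n)-n)\ge0$ for a second profile. Adding the two inequalities,

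$$
\sum_nM(n)\big(\gamma(n)+\tilde\gamma(n)\big)\ge0. \tag{22}
$$

*Step 5: the contradiction.* The function $p(\vartheta)=\sum_j(\bar x_{j+1}-\bar x_j)e^{ij\vartheta}$ is real analytic with $p(0)=1$, so it is nonzero almost everywhere. By Parseval's identity and $\sum M(n)=0$,

$$
\sum_nM(n)\gamma(n)=-\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|p(\vartheta)|^2\,\widehat M(\vartheta)}{1-\cos\vartheta}\,d\vartheta .
$$

The same formula holds for $\tilde\gamma$ and its profile. Since $\widehat M\ge0$, (22) forces $\widehat M=0$, which means that $M$ is odd. In the limit, (19) then reads $(1-\beta')M(n)\ge0$ with some $\beta'\le1/\rho$, for every $n\ne0$. An odd nonnegative sequence vanishes. This contradicts $M\ne0$. □

### 5.2 Construction of the control problem

**Theorem 3** *Let $\Omega$ be smooth and $A=-\Delta+I$ with Neumann conditions. Let $\alpha,\mu,Z>0$ and the barrier function be arbitrary, and let $T$ be a proportional rule. Then there is a problem (1), with $U=\mathbb R^N$ for some $N\ge2$, Lipschitz $\underline y$, and $K$ a finite union of balls, such that*

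1. *the barrier minimizer satisfies $0<z_*\le Z$ on $K$;*
2. *Algorithm 1 with $T_k\equiv T$ has a periodic run with $N$ distinct controls.*

*For $T=T_D$ one can take $K=\overline\Omega$.*

*Proof* Assume $3\bar z\le Z$, and let $Q$ lie in the intersection given by Lemma 2.

*Distributing the orbits.* Write $Q=\sum\omega_iQ_i+\mathrm{const}$, with $\omega_i>0$ and finitely many correlations $Q_i$. For each $i$ take $N$ balls of volume proportional to $\omega_i$, all of them disjoint. Assign to these balls the $N$ time shifts of the $i$-th orbit. This defines $z_k,w_k,v_k$ on $K$.

Extend $w_k$ to $\overline\Omega$ by Lipschitz cutoff functions with disjoint supports, using translates of one function for each $i$. Put $v_k=w_k$ outside $K$. Then, for some $c>0$,

$$
\int_\Omega v_jw_k\,dt=c\,Q(k-j)+\mathrm{const}+\int_{\Omega\setminus K}w_jw_k\,dt .
$$

The last term is symmetric in $j,k$, and it is as small as we like if the cutoff layers are thin. Let $\bar w,\bar v$ be the averages over $k$. Then

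$$
H_{jk}:=-\int_\Omega(v_j-\bar v)(w_k-\bar w)\,dt
$$

is symmetric and positive semidefinite, and its kernel consists of the constant vectors. All shifts of an orbit carry equal weight and share the same $\bar w$ and $\bar v$. Hence, for $\sigma>-\min_K\bar w$,

$$
\int_\Omega(v_k-\bar v)\,dt=0,\qquad\int_\Omega\big(f(\bar w+\sigma)-\bar v\big)(w_k-\bar w)\,dt=0. \tag{23}
$$

*The data.* Choose $u_0,\dots,u_{N-1}\in\mathbb R^N$ with $\alpha\langle u_j,u_k\rangle=H_{jk}$. Their only linear relation is $\sum u_k=0$, so they are distinct. Let $e$ be a unit vector orthogonal to all of them. For a small $\kappa>0$ define

$$
Su_k:=w_k-\bar w,\qquad Se:\equiv\kappa,\qquad\underline y:=-\bar w,\qquad y_d:=\bar v+\underline y .
$$

A large multiple of $e$ is strictly feasible, so Assumption 1 holds. Testing with the $u_j$ and with $e$, and using (23), we find $\alpha u_k+S^*(v_k-\bar v)=0$. Thus $(u_k,w_k,v_k)$ solves (4) at $z_k$, which proves the second assertion.

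By (23), the control $(\sigma/\kappa)e$ satisfies (3) with $\nu=0$ provided that

$$
\alpha\sigma/\kappa^2+\int_\Omega\big(f(\bar w+\sigma)-\bar v\big)\,dt=0. \tag{24}
$$

The left hand side tends to $-\infty$ as $\sigma\downarrow-\min_K\bar w$. For small $\kappa$ it is positive at $\sigma=2\bar z$. So there is a root in between, and $z_*=\bar w+\sigma\in\,]0,3\bar z]$ on $K$.

*Constraints on all of $\overline\Omega$.* For $T=T_D$ the input is a locally Lipschitz function of the slacks:

$$
w_k=z_{k+1}\ \text{ if }z_{k+1}\ge z_k,\qquad w_k=z_k-\frac{f(z_k)-f(z_{k+1})}{f'(z_k)}\ \text{ otherwise}.
$$

The second expression decreases in $z_k$. So the truncations $\min\{z_k,s\}$ of an orbit again satisfy $|w_k|\le\bar z$, and they join it to a constant orbit. Hence any finitely many orbits lie on a Lipschitz loop of orbits that begins and ends with a pause at one constant orbit.

Since $Q$ is a relative interior point, there are finitely many correlations $Q_i$ which, together with the constants, generate a cone containing a neighborhood of $Q$ in $\operatorname{span}\mathcal C_N$. Take a loop through their orbits, and let $Q_0\in\operatorname{span}\mathcal C_N$ be the integral of the correlation along it. For small $\eta>0$,

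$$
Q-\eta Q_0=\sum\omega_iQ_i+\mathrm{const},\qquad\omega_i\ge0 .
$$

Insert a pause of length $\omega_i/\eta$ at the $i$-th orbit. The integral of the correlation becomes $Q/\eta+\mathrm{const}$.

Concatenate the $N$ time shifts of this loop, rescale the parameter linearly to $[0,1]$, and substitute for it

$$
\varsigma(t):=|\{t'\in\Omega:t_1'\le t_1\}|\,/\,|\Omega| .
$$

This function is Lipschitz and uniformly distributed on $[0,1]$. We obtain Lipschitz functions $z_k,w_k,v_k$ on $\overline\Omega$ for which the properties of $H$ and (23) hold as before.

Finally, $\bar w$ attains its minimum at a point $t^\circ\in\Omega$, and $\bar w(t)-\bar w(t^\circ)\le C|t_1-t_1^\circ|$. Since $q\ge1$, the integral in (24) still tends to $-\infty$. The rest of the proof is unchanged. □

**Remark 2** The problems of Theorem 3 satisfy the hypotheses of Theorem 1 for the stationary rule $T^Z$. The two theorems therefore concern the same class of problems, and rules that have the same information.

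## 6 Conclusion

For barrier problems with a strictly feasible minimizer, Newton's method can be globalized by pointwise operations alone, without losing its final quadratic convergence. No stationary proportional rule achieves this. In particular, the damping of [9] cannot by itself replace the homotopy.

These are results on convergence, and we make no claim that the capped rule is efficient. Theorem 3 excludes steps of order $z$ near the bound, while Theorem 1 uses steps of order $z^{q+3}$. The largest admissible order is not determined here. Our counterexamples have finitely many controls, and we have shown failure from an open set of states only in Theorem 2. Whether the uncapped rule also cycles for fully distributed control remains open.
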